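# How many noise-free snapshots identify a generic Kronecker Vector-AutoRegressive model?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A QUARKS model describes a network on an $N\times N$ grid with $p$ coefficient matrices, the $i$-th being a sum of $r_i$ Kronecker products. Let $R=\sum_i r_i$ and $1\le r_i\le N-2$. We prove that, for generic factor matrices and generic known inputs, $2R$ consecutive noise-free outputs determine the model uniquely. The only exception is $R=1$, which needs three. These numbers do not depend on $N$, and they are minimal whenever $\sum_i r_i^2<N^2$. For a generic autonomous model with a generic initial state and $2R\le pN$, we show that $2R+1$ transitions suffice. Finally, for the input-output form with a designed input and $N\ge R^2$, we give a non-iterative algorithm that recovers a generic model from $2R+1$ outputs in $\mathcal O(R^6N^3)$ exact arithmetic operations.

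## I. Introduction

Large sensor arrays deliver many measurements at each instant, but their dynamics may stay constant only briefly. An unstructured Vector Auto-Regressive (VAR) model of order $p$ on an $N\times N$ grid cannot be identified from fewer than $pN^2$ transitions, even without noise. Sinquin and Verhaegen [1] proposed to write each coefficient matrix as a sum of $r$ Kronecker products and to fit the factors by Alternating Least Squares (ALS). These QUARKS models have about $2prN^2$ parameters, while one snapshot supplies $N^2$ equations.

How much data such a model needs is not settled in [1]. Each linear subproblem of ALS requires $pr$ transitions. The scalability experiment uses $10prN$ samples. The convergence theorem is stated for $p=r=1$, is asymptotic, and assumes a persistency of excitation that takes at least $N^2$ samples.

Related models are studied in statistics as multilinear regressions and matrix autoregressions [3]–[5], with results on limit laws and convergence rates. Identifiability in [5] and [6] refers to normalizing the factors of a given coefficient matrix. For one Kronecker term with sparse factors, [7] obtains rates from records of logarithmic length. The recovery of structured matrices from matrix-vector products is treated in [8], and [9] recovers one Kronecker product from $\mathcal O(N)$ rank-one queries.

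The closest exact results concern a single Kronecker product. The sample thresholds for a Kronecker covariance are determined in [10] and [11], where uniqueness in the square case takes three samples. Those arguments use the group structure of invertible Kronecker products, which sums do not have. It is also known that a generic point of a $d$-dimensional variety is determined by $d+1$ generic linear measurements [12]. This does not answer the question, because the $N^2$ equations of a snapshot share the same input. The parameter count indeed gives the wrong answer for one Kronecker term.

The main contribution of this paper is to show that, for generic models with ranks at most $N-2$ and $\sum_i r_i^2<N^2$, this is the only failure. With $R\ge2$ terms in total and generic known inputs, exactly $2R$ noise-free outputs are needed. For equal ranks, this is twice the number required by one ALS subproblem. We also treat autonomous trajectories when $2R\le pN$. For a designed input and $N\ge R^2$, we solve the bilinear problem by linear algebra alone, using at most one output more than the minimum.

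Two ideas are borrowed. Proving uniqueness by comparing tangent spaces is standard in rigidity theory, matrix completion and tensor decomposition [13]–[15]. The first half of our algorithm is a Ho–Kalman realization [16]. The new ingredients are an explicit family of models on which the tangent conditions can be verified, and an input that makes realization theory applicable.

Section II recalls the tools and Section III states the main theorem. Section IV proves it and treats ALS and autonomous models. Section V describes the algorithm. The explicit family is constructed in the Appendix.

*Notations.* Rows and columns of $N\times N$ matrices are indexed by $\mathbb Z_N=\{0,\dots,N-1\}$, with addition modulo $N$. An entry is written $X[u,v]$. The cyclic shift $J$ has $J[l,l+1]=1$ and zeros elsewhere. Norms are Euclidean. The words open, dense and closure refer to the Zariski topology.

## II. Preliminaries

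**Definition 1.** A linear map on $N\times N$ matrices has *Kronecker rank* at most $r$ if it can be written $X\mapsto\sum_{j=1}^rA_jXB_j$. Its matrix is then $\sum_jB_j^T\otimes A_j$.

A reshuffling of the entries turns the Kronecker rank into the ordinary rank of an $N^2\times N^2$ matrix [2]. For $r\le N^2$, the complex maps of Kronecker rank at most $r$ therefore form an irreducible variety of dimension $2rN^2-r^2$. If the rank equals $r$, the factors are unique up to an invertible $r\times r$ transformation.

**Definition 2.** A property holds for *generic* parameters if it holds outside the zero set of some nonzero polynomial.

A generic property of complex parameters is also generic for real parameters. It then holds with probability one under any distribution with a density.

We use three standard facts about a polynomial map $f$ on an irreducible complex variety $\mathcal V$, whose image has closure $\mathcal W$ [17].

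- **F1.** Images of constructible sets are constructible. A dense constructible set contains a dense open set.
- **F2.** The generic rank of the differential of $f$ equals $\dim\mathcal W$. If $\dim\mathcal W=\dim\mathcal V$, the fibres above a dense open subset of $\mathcal W$ are finite.
- **F3.** If the generic fibre is a single point, then $f$ is birational. Consequently $f^{-1}(\mathcal W^\circ)\to\mathcal W^\circ$ is an isomorphism for some dense open $\mathcal W^\circ\subset\mathcal W$.

## III. Problem formulation

### A. QUARKS models

Fix the temporal order $p$ and the ranks $r_1,\dots,r_p$. We assume throughout:

- **A1:** $1\le r_i\le N-2$ for all $i$.

Set
$$R=\sum_ir_i,\qquad q=\sum_ir_i^2,\qquad d=2RN^2-q .$$
Number the Kronecker terms $j=1,\dots,R$ and let $\ell(j)$ be the lag of term $j$, so that $r_i$ terms have lag $i$. The input-output form of the model is
$$Y_k=\sum_{i=1}^p\Phi_i(X_{k-i})=\sum_{j=1}^RA_jX_{k-\ell(j)}B_j,\qquad k=1,\dots,T. \tag{1}$$
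A *model* is the tuple $\Phi=(\Phi_1,\dots,\Phi_p)$, irrespective of its factorization. Let $\mathcal V$ be the variety of complex models with Kronecker ranks at most $r_1,\dots,r_p$. It is irreducible and has dimension $d$. We abbreviate (1) as $Y=f_X(\Phi)$, where $X=(X_{1-p},\dots,X_{T-1})$.

The autoregressive form with a known drive $U_k$ is
$$S_k=\sum_{i=1}^p\Phi_i(S_{k-i})+U_k,\qquad k=1,\dots,T. \tag{2}$$
It is the case $X_t=S_t$, $Y_k=S_k-U_k$ of (1). The record consists of $T+p$ snapshots.

### B. The identification problem

The data *identify* $\Phi$ if no other element of $\mathcal V$ reproduces them. Define
$$T_\star=\begin{cases}2R,&R\ge2,\\ 3,&R=1.\end{cases}$$

**Theorem 1.** *Assume A1. For generic real factors and inputs in (1), the following hold.*

1. *If $T\ge T_\star$, the data identify $\Phi$.*
2. *If $T\ge T_\star$, there are $C,\eta_0>0$, depending on $\Phi$ and $X$, such that for all $\Phi'\in\mathcal V$ and all inputs $X'$,*
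$$\|X'-X\|+\|f_{X'}(\Phi')-Y\|\le\eta\le\eta_0\quad\Longrightarrow\quad\|\Phi'-\Phi\|\le C\eta .$$
3. *If $T<T_\star$ and $q<N^2$, infinitely many real models reproduce the data. When $T<2R$, this holds for every fixed input sequence.*

The proof is given in Section IV. In (2), the passage from the factors, initial snapshots and drive to the factors and trajectory is polynomial with a polynomial inverse. The threshold $T_\star$ therefore also applies to (2) with generic initial snapshots and a generic drive.

**Remark 1.** Genericity of the factors cannot be dropped. For $p=1$, consider the maps $X\mapsto\operatorname{tr}(W^TX)\,ee^T$, where $e$ is a fixed unit vector and $\operatorname{rank}W=r$. They have Kronecker rank $r$ and form a family of dimension $r(2N-r)$, but each output carries only one number. Almost none of them is identified when $T<r(2N-r)$.

## IV. Uniqueness of the model

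### A. A tangent-space criterion

The differential of (1) with respect to the factors is
$$L(a,b)=\Big(\sum_{j=1}^R a_jX_{k-\ell(j)}B_j+A_jX_{k-\ell(j)}b_j\Big)_{k=1..T}. \tag{3}$$
Its rank is at most $d$ everywhere, since the outputs depend on the factors only through $\Phi\in\mathcal V$. For each lag $i$, define
$$\mathcal A_i=\big\{A':\ (A'X_{k-i}\,b)_{k=1..T}\in\operatorname{Im}L\ \text{ for every matrix }b\big\}. \tag{4}$$
This space contains the factors $A_j$ of lag $i$.

**Lemma 1.** *Suppose that some complex factors and inputs satisfy*

- **C1:** $\operatorname{rank}L=d$,
- **C2:** $\dim\mathcal A_i\le r_i$ *for all $i$.*

*Then the data identify $\Phi$ for generic factors and inputs.*

**Proof.** Condition C1 is open. Where it holds, the spaces $\operatorname{Im}L$ form an algebraic vector bundle and $\mathcal A_i$ is the kernel of a bundle map. Hence C2 is open there too. Call a point *good* if C1 and C2 hold and the $A_j$ of each lag are linearly independent. Generic points are good, and at a good point $\mathcal A_i=\operatorname{span}\{A_j:\ell(j)=i\}$.

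Fix generic inputs $X$. The closure $\mathcal W$ of $f_X(\mathcal V)$ has dimension $d$. By F1, there is a dense open $\mathcal V^\circ\subset\mathcal V$ whose elements have good factors. Let $\mathcal W^\circ$ be a dense open set of smooth points of $\mathcal W$ that have finite fibres and lie outside $f_X(\mathcal V\setminus\mathcal V^\circ)$. It exists by F2 and because $\dim(\mathcal V\setminus\mathcal V^\circ)<d$.

Suppose $f_X(\Phi)=f_X(\Phi')=Y\in\mathcal W^\circ$. Choose good factors for both models, with differentials $L$ and $L'$. Both images are $d$-dimensional subspaces of the tangent space of $\mathcal W$ at $Y$, so they coincide. For every $b$, the tuple $(A_j'X_{k-\ell(j)}b)_k$ belongs to $\operatorname{Im}L'$. Hence $A_j'\in\mathcal A_{\ell(j)}$.

It follows that $\Phi'$ can be written with the left factors $A_j$ of $\Phi$. Every point $\Phi+t(\Phi'-\Phi)$ then lies in $\mathcal V$ and has output $Y$. The fibre is finite, so $\Phi'=\Phi$.

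Finally, the factors and inputs for which uniqueness fails form a constructible set whose slice at a generic $X$ is not dense. By F1, this set is not dense. ∎

The main work is to exhibit one point satisfying both conditions.

**Proposition 1.** *Assume A1, $R\ge2$ and $T=2R$. There are complex inputs and invertible complex factors satisfying C1 and C2. If $2R\le pN$, the inputs can be chosen with $X_t=J^{-1}X_{t-p}J$.*

**Proof.** See the Appendix. ∎

### B. Proof of Theorem 1

For $R\ge2$, statement 1 follows from Lemma 1 and Proposition 1, after discarding any outputs beyond the first $2R$.

For $R=1$, generic data are invertible and satisfy
$$Y_{k+1}Y_1^{-1}=A\,(X_kX_0^{-1})\,A^{-1},\qquad k=1,2 .$$
If $(A',B')$ also fits, then $A^{-1}A'$ commutes with two generic matrices. It is therefore scalar, and $Y_1$ then fixes the model.

For statement 2, apply F3 to the map $(\Phi,X)\mapsto(X,f_X(\Phi))$. Near a generic point of its image, the inverse is given by rational functions with nonvanishing denominators. It is thus locally Lipschitz.

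For statement 3, first let $T<2R$ and fix any inputs. At generic real factors, the output map has locally constant rank. The factors producing the same outputs thus contain a manifold of dimension at least $(2R-T)N^2>q$. Near this point, the factorizations of any one model have dimension $q$. Infinitely many models therefore occur.

In the remaining case $R=1$, $T=2$, put $P=I+tX_1X_0^{-1}$. For small $t$, the pairs $(AP,\;X_0^{-1}P^{-1}X_0B)$ are distinct models with the same two outputs. ∎

### C. Consequence for Alternating Least Squares

**Corollary 1.** *Assume A1 and $T\ge T_\star$. For generic real factors and inputs and noise-free outputs, ALS without normalization or regularization converges linearly to $\Phi$ from every sufficiently close initial model.*

**Proof.** We use the usual linearization of ALS, as in [18]. Let $\mathcal T_A$ be the linear space of models with the left factors of $\Phi$, and $\mathcal T_B$ that of models with its right factors. Their sum $\mathcal T$ is the tangent space of $\mathcal V$ at $\Phi$. By Theorem 1 and F2, $\operatorname{rank}L=d$, so $\|f_X(\cdot)\|$ is a Euclidean norm on $\mathcal T$.

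From a nearby model $\Phi'$, one half-step returns $\Pi'\Phi$, where $\Pi'$ is the least-squares projector onto the models with the left factors of $\Phi'$. Since $\Pi'\Phi'=\Phi'$, the new error is $(I-\Pi')(\Phi'-\Phi)$. The projector depends smoothly on $\Phi'$.

A full sweep therefore has derivative $(I-\Pi_B)(I-\Pi_A)$ on $\mathcal T$, where $\Pi_A$ and $\Pi_B$ project orthogonally onto $\mathcal T_A$ and $\mathcal T_B$ in the above norm. This derivative has norm below one because $\mathcal T_A+\mathcal T_B=\mathcal T$. ∎

### D. Autonomous trajectories

When $U_k=0$ in (2), the regressors are produced by the model itself. They are not generic, and Theorem 1 does not apply.

**Theorem 2.** *Assume A1, $2R\le pN$ and $U_k=0$. For generic factors and initial snapshots, $2R+1$ transitions identify $\Phi$. If $R\ge2$, then $2R$ transitions leave finitely many models. If $q<N^2$, fewer than $2R$ transitions leave infinitely many.*

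**Proof.** The last statement follows from the dimension count used for Theorem 1.

*Finiteness for $R\ge2$.* The differential of $(S_1,\dots,S_{2R})$ with respect to the factors is $L$, evaluated at $X_t=S_t$, multiplied by an invertible block-triangular matrix. By F2, it suffices to find one trajectory along which $\operatorname{rank}L=d$.

Take the point of Proposition 1 with $X_t=J^{-1}X_{t-p}J$, and a term $h$ of lag $p$. Replace each $A_j$ by $J^{-1}A_h^{-1}A_j$ and each $B_j$ by $B_jB_h^{-1}J$. The rank of $L$ is unchanged, and term $h$ becomes $X\mapsto J^{-1}XJ$.

Now multiply all other factors by $\varepsilon\ne0$. For fixed regressors, this only rescales the arguments of $L$. As $\varepsilon\to0$, the trajectory started at $X_{1-p},\dots,X_0$ tends to $(X_t)$. The rank along it therefore equals $d$ for small $\varepsilon\neq0$.

*Uniqueness for $R\ge2$.* Let $s$ stack the initial snapshots and let $K$ be the block companion matrix of $\Phi$. View $\Delta=\Phi-\Phi'$ as a linear map on stacked states. Then $\Phi'$ reproduces $T$ transitions exactly when $\Delta K^ks=0$ for $0\le k<T$.

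For generic $(\Phi,s)$, the vectors $K^ks$, $k\ge0$, span the state space. Indeed, $K$ has distinct eigenvalues when $\Phi_p$ is a generic Kronecker product of diagonal matrices and the other lags vanish.

Suppose that uniqueness from $2R+1$ transitions is not generic. By F1, it fails on a dense open set $\mathcal B$ of pairs $(\Phi,s)$. Choose a pair in $\mathcal B$ that has the spanning property and admits finitely many models for $2R$ transitions. Put $s_z=(I-zK)^{-1}s$.

For all but finitely many $z$, the pair $(\Phi,s_z)$ lies in $\mathcal B$. There is then a model $\Phi'_z\ne\Phi$ such that $\Delta_z=\Phi-\Phi_z'$ annihilates $K^ks_z$ for $0\le k\le2R$. Hence
$$\Delta_zK^ks=\Delta_zK^ks_z-z\,\Delta_zK^{k+1}s_z=0,\qquad 0\le k<2R .$$
All the $\Phi'_z$ thus lie in one finite set, and some $\Delta\ne0$ occurs for infinitely many $z$. The rational function $\Delta(I-zK)^{-1}s$ then vanishes identically. So $\Delta K^ks=0$ for all $k$, which gives the contradiction $\Delta=0$.

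*The case $R=1$.* The matrices $F_k=S_kS_{k-1}^{-1}$ satisfy $F_{k+1}=AF_kA^{-1}$, and the pair $(F_1,A)$ is generic. If $(A',B')$ fits three transitions, then $A^{-1}A'$ commutes with $F_1$ and $AF_1A^{-1}$. The first matrix has distinct eigenvalues, and in its eigenbasis the second has no zero entry. Hence $A^{-1}A'$ is scalar and the two models coincide. ∎

## V. A non-iterative identification algorithm

### A. Input design

We return to (1). Choose distinct numbers $z_0,\dots,z_{N-1}\in(0,1)$ and apply
$$X_t=D^t+J,\qquad D=\operatorname{diag}(z_0,\dots,z_{N-1}). \tag{5}$$
Let $P_l\in\mathbb R^{N\times R}$ collect column $l$ of $A_1,\dots,A_R$, and let $Q_l\in\mathbb R^{R\times N}$ collect row $l$ of $B_1,\dots,B_R$. Put
$$\Lambda(z)=\operatorname{diag}\big(z^{\ell(1)},\dots,z^{\ell(R)}\big),\qquad \tilde Q_l=\Lambda(z_l)^{-1}Q_l .$$
The outputs are then
$$Y_k=\sum_lz_l^k\,P_l\tilde Q_l+\sum_lP_lQ_{l+1}. \tag{6}$$
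With $c_l=z_l(z_l-1)\neq0$, their differences are
$$M_k:=Y_{k+2}-Y_{k+1}=\sum_lc_lz_l^k\,P_l\tilde Q_l. \tag{7}$$

These are the Markov parameters of a system of order $RN$ with $N$ inputs and $N$ outputs. Realizing it gives each $P_l$ up to its own $R\times R$ transformation. The constant term in (6) links these transformations, and their product around the cycle separates the lags.

**Algorithm 1.** The data are $Y_1,\dots,Y_{2R+1}$. Let $E$ consist of the first $R$ columns of $I_N$.

1. Form $H=[M_{a+b}]_{a,b=0..R-1}$ and solve $[C_0\ \cdots\ C_{R-1}]\,H=[M_R\ \cdots\ M_{2R-1}]$.
2. Extend $M_kE$ up to $k=N-1$ using $M_{k+R}E=\sum_aC_aM_{k+a}E$. Solve the Vandermonde system $\sum_lz_l^k\hat P_l=M_kE$, $0\le k<N$.
3. Solve $\sum_lc_lz_l^a\hat P_l\hat Q_l=M_a$, $0\le a<R$, for the $\hat Q_l$.
4. Solve $\sum_l\hat P_l\Omega_l\hat Q_{l+1}=Y_1-\sum_lz_l\hat P_l\hat Q_l$ for the $R\times R$ matrices $\Omega_l$.
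5. Find $W_0$ with $W_0^{-1}\Omega_0\cdots\Omega_{N-1}W_0=\Lambda(\det D)$. Set $W_{l+1}=\Omega_l^{-1}W_l\Lambda(z_{l+1})$ for $l=0,\dots,N-2$.
6. Return the factors whose columns are given by $\hat P_lW_l$ and whose rows are given by $\Lambda(z_l)W_l^{-1}\hat Q_l$.

### B. Correctness

**Theorem 3.** *Let $N\ge R^2$, and let the $2R+1$ outputs be generated by (1) with the input (5). Suppose that the coefficient matrices in steps 1, 3 and 4 have full column rank. Then Algorithm 1 returns $\Phi$, and the data identify $\Phi$. The three rank conditions hold for generic factors. The cost is $\mathcal O(R^6N^3)$ exact arithmetic operations.*

**Proof.** By (7), $H=\mathcal P\mathcal Q$, where
$$\mathcal P=[z_l^aP_l]_{a,l},\qquad \mathcal Q=[c_lz_l^b\tilde Q_l]_{l,b}$$
are square of order $RN$. Both are invertible because $H$ is. Step 1 therefore gives $\sum_aC_az_l^aP_l=z_l^RP_l$ for every $l$, and the recurrence in step 2 is valid for all $k$.

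Consequently $\hat P_l=P_lG_l$ with $G_l=c_l\tilde Q_lE$. The matrix in step 3 is $\mathcal P\operatorname{diag}(c_lG_l)$. Hence every $G_l$ is invertible and $\hat Q_l=G_l^{-1}\tilde Q_l$.

By (6), the unique solution of step 4 is
$$\Omega_l=G_l^{-1}\Lambda(z_{l+1})G_{l+1},\qquad\text{so that}\qquad\Omega_0\cdots\Omega_{N-1}=G_0^{-1}\Lambda(\det D)\,G_0 .$$
Thus $W_0$ exists, and $\Gamma=G_0W_0$ commutes with $\Lambda(\det D)$. The numbers $(\det D)^i$ are distinct. So $\Gamma$ mixes only terms of the same lag, and it commutes with every $\Lambda(z)$.

By induction, $G_lW_l=\Gamma$ for all $l$. Step 6 returns $P_l\Gamma$ and $\Gamma^{-1}Q_l$, which define the same maps $\Phi_i$. The rank conditions depend only on the data, so this argument applies to every model that fits them. Uniqueness follows.

The rank conditions amount to the invertibility of $\mathcal P$, $\mathcal Q$ and all $Q_lE$, together with the injectivity of $(\Omega_l)\mapsto\sum_lP_l\Omega_lQ_{l+1}$. Each is an open condition on the factors, so one example for each suffices. The choice $Q_l=E^T$ handles $Q_lE$.

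For the others, take $A_j=J^{R(j-1)}$ and $B_j=J^{j-1}$. Up to permutations and scalings, $\mathcal P$ and $\mathcal Q$ become direct sums of $R\times R$ Vandermonde matrices with distinct nodes. The entry $(j,j')$ of $\Omega_l$ is sent to position $(l-R(j-1),\,l+j')$. These positions are distinct, because the $R^2$ numbers $R(j-1)+j'$ are distinct modulo $N$. The cost is established below. ∎

### C. Computational complexity

Step 4 has $NR^2$ unknowns and is solved through its normal equations. Their blocks are Kronecker products of the $R\times R$ matrices $\hat P_l^T\hat P_{l'}$ and $\hat Q_{l+1}\hat Q_{l'+1}^T$, so the matrix with $N^2$ rows is never formed. In step 5 the eigenvalues are known, and $W_0$ is obtained by elimination.

| Operation | Flops |
|---|---|
| Steps 1 and 3 | $\mathcal O(R^3N^3)$ |
| Step 2 | $\mathcal O(R^2N^3)$ |
| Step 4 | $\mathcal O(R^6N^3)$ |
| Steps 5 and 6 | $\mathcal O(R^2N^2)$ |

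For fixed $R$, the whole identification has the same order of cost as one ALS sweep.

**Remark 2.** Theorem 3 concerns exact arithmetic. Real Vandermonde matrices are ill-conditioned, and we make no claim about floating-point accuracy.

## VI. Conclusions

A generic QUARKS model with $R\ge2$ terms, ranks at most $N-2$ and $\sum_ir_i^2<N^2$ needs exactly $2R$ noise-free outputs under generic known inputs. One more transition suffices for an autonomous model when $2R\le pN$. One more output allows a direct solution for a designed input when $N\ge R^2$.

Three questions remain. We have not decided whether $2R$ or $2R+1$ is the uniqueness threshold for autonomous models. We have not bounded the sensitivity constant of Theorem 1 in terms of $N$. For undesigned inputs at the threshold, we have only local convergence of ALS.

## Appendix. Proof of Proposition 1

A matrix *lies on diagonal $\gamma$* if only its entries $[u,u+\gamma]$ may be nonzero. Put
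$$m=\lceil q/N\rceil,\qquad n=2R-m .$$
The quantity $NR-q=\sum_ir_i(N-r_i)$ is at least $2(N-1)$ if $p\ge2$. If $p=1$, it is at least $2(N-2)$, and $N\ge4$. In both cases it is at least $N$, so
$$1\le m\le R-1. \tag{8}$$

### The inputs

Let $\theta$ be a primitive $pN$-th root of unity if $2R\le pN$, and let $\theta=2$ otherwise. For $s=1,\dots,2R$, let $V_s$ lie on diagonal $0$ if $s\le n$ and on diagonal $1$ if $s>n$. Its nonzero entry in row $l\in\{0,\dots,N-1\}$ is $\theta^{spl}$. Set
$$X_t=\sum_{s=1}^{2R}\theta^{-st}V_s .$$
In the root-of-unity case, $J^{-1}V_sJ=\theta^{-sp}V_s$, which gives $X_t=J^{-1}X_{t-p}J$.

The matrix $[\theta^{-sk}]_{k,s=1..2R}$ is invertible. After changing coordinates in the output space, we may therefore replace $(X_{k-i})_k$ by $(\theta^{si}V_s)_s$ in both (3) and (4). The entries in row $l$ of these matrices form the vectors
$$x_i(l)=\big(\theta^{s(pl+i)}\big)_{s\le n}\in\mathbb C^n,\qquad w_i(l)=\big(\theta^{s(pl+i)}\big)_{s>n}\in\mathbb C^m .$$
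The $pN$ nodes $\theta^{pl+i}$ are distinct, so these vectors are in general position:

**(GP)** Any $n$ or fewer vectors $x_i(l)$ with distinct labels $(i,l)$ are linearly independent. So are any $m$ or fewer vectors $w_i(l)$.

### The factors

**Lemma 2.** *There are offsets $\alpha_j,\beta_j\in\mathbb Z_N$ with the following properties. Within each lag, the $\alpha_j$ are distinct and the $\beta_j$ are distinct. The $q$ sums $\alpha_j+\beta_{j'}$ with $\ell(j)=\ell(j')$ form the multiset $\{0,\dots,q-1\}$ modulo $N$.*

**Proof.** It suffices to realize any run $t,\dots,t+r^2-1$ with one lag of rank $r<N$, since the runs can be concatenated. Take the $\beta$'s to be $0,\dots,r-1$. Let $g=\gcd(r,N)$ and write $r=aN/g+b$ with $0\le b<N/g$. Then $a<g$.

As $\alpha$'s, take $t,t+r,\dots,t+(b-1)r$, together with $a$ full cosets of $g\mathbb Z_N$ other than $t+g\mathbb Z_N$. These are distinct. The first $b$ of them produce the run of length $br$ starting at $t$. Each full coset produces every residue $r/g$ times. Since $r^2=br+(ar/g)N$, the multisets agree. ∎

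Let $A_j$ lie on diagonal $\alpha_j$ and $B_j$ on diagonal $\beta_j$, with nonzero weights
$$A_j[u,u+\alpha_j]=\sigma_j(u),\qquad B_j[v-\beta_j,v]=\tau_j(v).$$
These factors are invertible. We show that C1 and C2 hold for generic weights. A *constant* is a number that does not depend on the weights.

We use two elementary facts. First, the units among Laurent polynomials in the weights are the nonzero constant multiples of monomials. A product is therefore not a unit if one of its factors contains two distinct monomials. Second, a cyclic system
$$\pi_ut_u+\rho_ut_{u+1}=0,\qquad u\in\mathbb Z_N, \tag{9}$$
has determinant $\prod_u\pi_u-(-1)^N\prod_u\rho_u$.

### Splitting the differential

Fix $\gamma\in\mathbb Z_N$ and put $\delta_j=\gamma-\beta_j$. Introduce the rescaled unknowns
$$f_j(u)=\tau_j(u+\gamma)\,a_j[u,u+\delta_j],\qquad g_j(u)=\sigma_j(u)\,b_j[u+\alpha_j,u+\gamma],$$
and the ratios
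$$\nu_j(u)=\frac{\tau_j(u+\gamma+1)}{\tau_j(u+\gamma)},\qquad \mu_j(u)=\frac{\sigma_j(u)}{\sigma_j(u+1)} .$$
Let $y_u\in\mathbb C^n$ collect the entries $[u,u+\gamma]$ of the first $n$ components of $L(a,b)$. Let $y'_u\in\mathbb C^m$ collect the entries $[u,u+\gamma+1]$ of the last $m$. Direct multiplication gives
$$y_u=\sum_j f_j(u)\,x_{\ell(j)}(u+\delta_j)+\sum_j g_j(u)\,x_{\ell(j)}(u+\alpha_j), \tag{10}$$
$$y'_u=\sum_j\nu_j(u)f_j(u)\,w_{\ell(j)}(u+\delta_j)+\sum_j\mu_j(u)g_j(u+1)\,w_{\ell(j)}(u+\alpha_j). \tag{11}$$
Every unknown and every output entry belongs to exactly one $\gamma$. Thus $L=\bigoplus_\gamma L_\gamma$, where $L_\gamma$ is given by (10) and (11).

A *collision* at $\gamma$ is a pair $(j,j')$ of the same lag with $\alpha_j=\delta_{j'}$. The unknowns $g_j$ and $f_{j'}$ then multiply the same vector in (10), and also in (11). We call these the vectors of the collision.

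Different collisions at $\gamma$ share no unknown. Unknowns that belong to no collision are *free*. By Lemma 2, the number $c(\gamma)$ of collisions satisfies
$$c(\gamma)\in\{m-1,m\},\qquad c(0)=m,\qquad\sum_\gamma c(\gamma)=q .$$

### Verification of C1

Consider an element of $\ker L_\gamma$. We claim that
$$\text{all free unknowns vanish, and } f_{j'}(u)=-g_j(u)\text{ for every collision }(j,j'). \tag{12}$$
If $c(\gamma)=m$, then (10) involves $n$ distinct vectors, and (12) follows from (GP).

If $c(\gamma)=m-1$, then (10) involves $n+1$ distinct vectors. By (GP), they satisfy a single linear relation up to scale, and all its coefficients are nonzero. So $y_u=0$ means that the coefficients in (10) are $t_u$ times those of a fixed relation, for some scalar $t_u$. In particular, each free unknown at $u$ is a nonzero constant multiple of $t_u$.

Choose a nonzero constant linear form on $\mathbb C^m$ that annihilates the $m-1$ collision vectors in (11). By (GP), it annihilates no other $w_i(l)$. Applying it to $y'_u=0$ gives a system (9), in which $\rho_u$ depends only on the weights $\sigma$.

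The coefficient $\pi_u$ is a combination, with nonzero constants, of the monomials $\nu_j(u)$ of the free unknowns $f_j$. By (8), there are $R-m+1\ge2$ of them. Hence $\prod_u\pi_u$ is a nonconstant Laurent polynomial in $\tau$, while $\prod_u\rho_u$ does not involve $\tau$. The determinant is nonzero for generic weights. So $t_u=0$ for all $u$, which proves (12).

Given (12), equation (11) and (GP) yield
$$\mu_j(u)\,g_j(u+1)=\nu_{j'}(u)\,g_j(u)$$
for each collision. Each such $g_j$ is determined by $g_j(0)$, so $\dim\ker L_\gamma\le c(\gamma)$. Summing over $\gamma$ gives $\dim\ker L\le q$. Therefore $\operatorname{rank}L=d$.

### Verification of C2

*A linear form vanishing on $\operatorname{Im}L$.* Take any $\gamma$ with $c(\gamma)=m$ and any collision $(h,h')$ at $\gamma$. Let $\psi_u$ be the linear form on $\mathbb C^m$ that annihilates the vectors in (11) of the other $m-1$ collisions and satisfies
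$$\psi_u\big(w_{\ell(h)}(u+\alpha_h)\big)=\zeta_u:=\frac1{\sigma_h(u)\,\tau_{h'}(u+\gamma+1)} .$$
By (GP), its value on every $w_i(l)$ other than those $m-1$ vectors is a nonzero constant times $\zeta_u$.

The $n$ distinct vectors in (10) form a basis of $\mathbb C^n$. Define a linear form $\varphi_u$ on this basis by
$$\begin{aligned}\varphi_u\big(x_{\ell(j)}(u+\delta_j)\big)&=-\nu_j(u)\,\psi_u\big(w_{\ell(j)}(u+\delta_j)\big),\\ \varphi_u\big(x_{\ell(j)}(u+\alpha_j)\big)&=-\mu_j(u-1)\,\psi_{u-1}\big(w_{\ell(j)}(u-1+\alpha_j)\big).\end{aligned} \tag{13}$$
The two prescriptions agree on the collision vectors. For $(h,h')$ both equal $-1/\big(\sigma_h(u)\tau_{h'}(u+\gamma)\big)$, and for the other collisions both vanish. By (10), (11) and (13), the form $\sum_u\big(\varphi_u(y_u)+\psi_u(y'_u)\big)$ vanishes on $\operatorname{Im}L$.

*Reduction to one diagonal.* If $b$ lies on a single diagonal, different diagonals of $A'$ contribute in (4) to different blocks $\gamma$. Since $\operatorname{Im}L=\bigoplus_\gamma\operatorname{Im}L_\gamma$, the space $\mathcal A_i$ is the direct sum of its parts on the individual diagonals.

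Let $A'\in\mathcal A_i$ lie on diagonal $\xi$, with entries $t_u=A'[u,u+\xi]$. In (4), take for $b$ the matrix unit at $[u+\xi,u+\gamma]$ and apply the form above. This gives
$$t_u\,\varphi_u\big(x_i(u+\xi)\big)+t_{u-1}\,\psi_{u-1}\big(w_i(u-1+\xi)\big)=0,\qquad u\in\mathbb Z_N. \tag{14}$$

*Case 1: $\xi=\alpha_j$ for a term $j$ of lag $i$.* Use $\gamma=0$. Take for $(h,h')$ the collision containing $g_j$ if there is one, and any collision otherwise. The coefficient of $t_{u-1}$ in (14) is then nonzero. The solutions therefore form a space of dimension at most one.

*Case 2: $\xi\ne\alpha_j$ for all terms $j$ of lag $i$.* We show that $A'=0$. For any admissible $\gamma$ and $(h,h')$, the coefficient of $t_{u-1}$ in (14) is a nonzero constant times $\zeta_{u-1}$, hence a unit. There are two possibilities.

(a) Suppose $\xi\ne\delta_j$ for all terms $j$ of lag $i$. By (GP), all coordinates of $x_i(u+\xi)$ in the basis used in (13) are nonzero constants. So $\varphi_u(x_i(u+\xi))$ contains one monomial for $(h,h')$ and one for each free unknown. These monomials are distinct, because each free unknown brings in its own weights $\sigma_j$ or $\tau_j$. By (8), free unknowns exist.

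One of the two products in the determinant of (14) is thus a unit and the other is not. The determinant is nonzero for generic weights, and $A'=0$.

(b) Suppose $\xi=\delta_j$ for a term $j$ of lag $i$. By (13), equation (14) becomes
$$t_u\,\nu_j(u)\,\kappa_u\zeta_u=t_{u-1}\,\kappa_{u-1}\zeta_{u-1}$$
with nonzero constants $\kappa_u$. A nonzero solution has no zero entry and satisfies
$$\frac{t_1}{t_0}=\frac{\sigma_h(1)}{\sigma_h(0)}\times(\text{a nonzero factor that does not depend on }\sigma). \tag{15}$$

There are two admissible choices of $\gamma$ and $(h,h')$ with different first indices $h$. If $m\ge2$, take two collisions at $\gamma=0$. If $m=1$, every collision is admissible, and we take $(1,1)$ and $(2,2)$.

If (a) applies to either choice, then $A'=0$. If (b) applies to both, the two versions of (15) are incompatible for generic weights, and again $A'=0$.

Only the $r_i$ diagonals of Case 1 contribute to $\mathcal A_i$, each with dimension at most one. Hence $\dim\mathcal A_i\le r_i$. We have required only finitely many nonzero Laurent polynomials not to vanish, so suitable weights exist. ∎
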